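# A cube-root law for finite-dimensional approximation of convex quadratic recourse in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large a finite-dimensional model must be in order to replace $m$ convex quadratic constraints in a Hilbert space. If the feasible set is bounded and has a strictly feasible point, then each of its linear images in $\mathbb R^n$, $n\le m$, is reproduced within a factor $1+\epsilon\le 2$ by a subspace of dimension $\exp(O((m/\epsilon)^{1/3}))$. For $\epsilon\ge m^{-2}$ this exponent is optimal in the worst case up to a constant factor, even among linear, semidefinite and mixed-binary formulations. We find the optimal order of the exponent for all other $\epsilon$ as well.

The upper bound carries over to two-stage stochastic programs whose second stage is random only in its right-hand side, provided that this side stays in a box and the recourse function is finite on the doubled box. In the other direction, some recourse functions need size $\exp(m^{\Omega(1)})$ for any fixed improvement on approximation by a constant.

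**Keywords:** Quadratic programming, Stochastic programming, Programming in abstract spaces, Model reduction, Extended formulations

**AMS Subject classification:** 90C15, 90C20, 90C48, 90C60, 41A46

## 1. Introduction

Our aim is to measure how much the Hilbert space matters in stochastic quadratically constrained convex quadratic programming. We ask for the smallest finite-dimensional problem that can stand in for a second stage with $m$ constraints, simultaneously for all first-stage decisions and all realizations of the right-hand side.

For interior-point methods the space does not affect the iteration bound. In the deterministic setting this was shown by Faybusovich and Moore [11]. In the stochastic setting, Alzalg [1] carried the decomposition method of Zhao [20] to linear programs in a Hilbert space, and Oulha and Alzalg [15] treated convex quadratic constraints. These works leave open whether the infinite-dimensional model is more expressive than a finite one of moderate size. With linear data it is not, since one may project onto the span of the data. Quadratic constraints admit no such projection.

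Two kinds of approximation are known. The first ignores the quadratic structure. Every convex body in $\mathbb R^m$ is within a factor $1+\epsilon$ of a polytope with $e^{O(m)}\epsilon^{-(m-1)/2}$ vertices [14]; see [4] for large factors. The second comes from reduced models of parametric equations [9, 10], where the dimension is polylogarithmic in $1/\epsilon$ for a fixed number of parameters. For general quadratic constraints at fixed accuracy, we know of no earlier upper bound below $e^{O(m)}$ and no superpolynomial lower bound.

Let $S(m,\epsilon)$ be the worst-case size of a finite formulation that approximates, within a factor $1+\epsilon$, a linear image of a bounded, strictly feasible system of $m$ convex quadratic constraints. The image has dimension at most $m$, and the formulation need not be convex. We prove the following.

(i) For $m\ge16$ and all $\epsilon>0$, up to absolute constant factors (Theorem 4),

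$$
\ln S(m,\epsilon)\asymp
\begin{cases}
\ln m+\left(\dfrac{m}{\epsilon(1+\epsilon)}\right)^{1/3}, & \epsilon\ge m^{-2},\\[3mm]
m\ln\dfrac{\ln(1/\epsilon)}{\ln m}, & \epsilon<m^{-2}.
\end{cases}\tag{1}
$$

The upper bound is attained by restricting the original variables to a subspace. No compactness or conditioning of the operators is required.

(ii) A recourse function that is finite on a box is approximated on the concentric half-size box, within $\epsilon\le1$ times its oscillation on the larger box, by one subspace of dimension $\exp(O((m/\epsilon)^{1/3}))$ (Theorem 3).

(iii) Some recourse functions have oscillation one on the unit cube, yet need formulations of size $\exp(m^{\Omega(1)})$ for a fixed error below $1/2$ (Theorem 5). The powers of $m$ in (ii) and (iii) do not match.

Several tools are borrowed. Bounding Taylor coefficients of parametric solutions is standard in model reduction [3, 10], and our upper bound at very high accuracy follows the pattern of [9]. The new step is to expand a Chebyshev-type approximate minimizer in Cayley-transformed multipliers, where the coefficient count does not depend on $m$. The exponent $1/3$ is familiar from iteration bounds for solving a single instance by weighted least squares [7, 8].

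Our lower bounds are counting arguments in the manner of [6, 12, 18], so they do not name an explicit hard instance. The proof of (iii) adapts the telescoping along decision trees used for span programs [5], Kalai's use of exterior algebra [13], and the idea of proof composition [2].

Sections 2 and 3 fix the notation and the problem. Section 4 studies the approximate minimizer, and Section 5 derives the upper bounds. Section 6 constructs the subspace by sampling. Section 7 proves the lower bounds, Section 8 interprets the results in control, and Section 9 concludes. Appendix A contains the counting lemma.

## 2. Notations

Throughout, $\mathbf G$ is a real Hilbert space and all operators are bounded. A *convex quadratic* on $\mathbf G$ is a function

$$q_j(y)=\tfrac12\langle\mathscr Q_jy,y\rangle+\langle w_j,y\rangle+\gamma_j$$

with $\mathscr Q_j$ self-adjoint and nonnegative definite. The symbol $\preceq$ denotes the usual order on self-adjoint operators, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Operators with complex coefficients act on the complexification of $\mathbf G$.

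We put $[m]\triangleq\{1,\dots,m\}$ and $\Lambda\triangleq\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_j\lambda_j=1\}$. For $\alpha\in\mathbb N_0^m$ we write $z^\alpha\triangleq\prod_jz_j^{\alpha_j}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Problem formulation and assumptions

We consider the two-stage problem of [15] with deterministic second-stage quadratics:

$$\min_{x\in\mathcal X}\ f(x)+\mathbb E[\rho(b(x,\omega))],\qquad b_j(x,\omega)\triangleq h_j(\omega)-\langle t_j(\omega),x\rangle,\tag{2}$$

where the recourse function is

$$\rho(b)\triangleq\inf\{q_0(y):\ q_j(y)\le b_j,\ j\in[m],\ y\in\mathbf G\}.\tag{3}$$

The distribution of $\omega$ is arbitrary. For a subspace $\mathbf V\subseteq\mathbf G$, let $\rho_{\mathbf V}$ be the value of (3) with $y$ restricted to $\mathbf V$.

The first stage sees the second only through the attainable pairs of right-hand side and cost. These pairs form a linear image of a set defined by convex quadratics. We therefore study general sets

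$$\mathcal Y\triangleq\{y\in\mathbf G:q_j(y)\le0,\ j\in[m]\},\qquad \mathcal C\triangleq\mathcal T\mathcal Y,\qquad \mathcal C_{\mathbf V}\triangleq\mathcal T(\mathcal Y\cap\mathbf V),$$

where $\mathcal T:\mathbf G\to\mathbb R^n$ is linear. We call $\mathcal C$ a *shadow*. Our results on shadows use the first assumption below, and the upper bound for $\rho$ uses the second.

**Assumption 1.** *The set $\mathcal Y$ is bounded and contains a point at which every $q_j$ is negative.*

**Assumption 2.** *The function $\rho$ is finite on a box $\mathcal B_2\triangleq\{b:|b_j-\bar b_j|\le2\sigma_j,\ j\in[m]\}$ with all $\sigma_j>0$, and its oscillation there is at most $\Omega>0$.*

We write $\mathcal B_1\triangleq\{b:|b_j-\bar b_j|\le\sigma_j,\ j\in[m]\}$.

**Definition 1.** A set $\mathcal C'\subseteq\mathcal C$ is an *$\epsilon$-approximation* of $\mathcal C$ if, for some centre $u^c\in\mathcal C$,

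$$\frac{u+\epsilon u^c}{1+\epsilon}\in\mathcal C'\quad\text{for all }u\in\mathcal C.$$

**Definition 2.** A set $\mathcal C'\subseteq\mathbb R^n$ has a *formulation of size $s\ge n$* if it is the coordinate projection of a subset of $\mathbb R^s$ defined by $s$ weak polynomial inequalities of degree at most two, with arbitrary real coefficients. The number $S(m,\epsilon)$ is the least $s$ such that every shadow with at most $m$ constraints, $n\le m$, and Assumption 1 has an $\epsilon$-approximation of size $s$.

Up to a polynomial change in size, this covers linear, second-order cone and semidefinite formulations, with or without binary variables. For example, $X\succeq0$ can be written as $X=ZZ^\top$. When $n\le m$, the set $\mathcal C_{\mathbf V}$ has size at most $\dim\mathbf V+3m$.

Under Assumption 1, put $s_j\triangleq-q_j$ and fix an approximate analytic centre, that is, a point $y^c\in\mathcal Y$ with

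$$\prod_js_j(y^c)\ge\tfrac12\sup_{y\in\mathcal Y}\prod_js_j(y).\tag{4}$$

Define $p_j(\xi)\triangleq\langle\mathscr Q_j\xi,\xi\rangle/(2s_j(y^c))$.

**Lemma 1.** *Every $y\in\mathcal Y$ satisfies $\sum_jp_j(y-y^c)\le6m$.*

**Proof** Put $\xi=y-y^c$. For $t\in[0,1]$,

$$s_j(y^c+t\xi)=(1-t)s_j(y^c)+ts_j(y)+t(1-t)s_j(y^c)p_j(\xi).$$

Drop the term $ts_j(y)\ge0$ and multiply over $j$. By (4), we get $(1-t)^m(1+t\sum_jp_j(\xi))\le2$. Now take $t=1/(2m)$, for which $(1-t)^m\ge1/2$. □

## 4. Taylor coefficients of an approximate minimizer

In this section and in Subsection 5.1, $\mathscr P_1,\dots,\mathscr P_m$ are any nonnegative self-adjoint operators with $\sum_j\mathscr P_j\preceq I$. Put

$$p_j(\xi)\triangleq\langle\mathscr P_j\xi,\xi\rangle,\qquad\mathscr P_\nu\triangleq\sum_j\nu_j\mathscr P_j,\qquad p_\nu\triangleq\sum_j\nu_jp_j.$$

Let $\mathbf E$ be a subspace of dimension $r$, let $\mathbf Z\triangleq\mathbf E^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathbf Z$. We write $\xi_0\triangleq\xi-\Pi\xi$.

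We want to minimize $p_\nu$ approximately over $\xi_0+\mathbf Z$. Fix an integer $k\ge1$. With $\mathsf U_{k-1}$ the Chebyshev polynomial of the second kind, put

$$\psi(u)\triangleq\frac{(1-u)\,\mathsf U_{k-1}(1-2u)}{k},\qquad\chi(u)\triangleq\frac{1-\psi(u)}u.$$

Since $\psi(0)=1$, $\chi$ is a polynomial of degree $k-1$. Define

$$B\triangleq\Pi\mathscr P_\nu|_{\mathbf Z},\qquad R\triangleq(I+B)^{-1},\qquad F[\nu]\triangleq-\chi(BR)\,R\,\Pi\mathscr P_\nu|_{\mathbf E}.\tag{5}$$

Thus $F[\nu]$ maps $\mathbf E$ into $\mathbf Z$.

**Lemma 2.** *For real $\nu\ge0$ and every $\xi$,*

$$p_\nu(\xi_0+F[\nu]\xi_0)\le p_\nu(\xi)+\frac3{4k^2}\|\xi\|^2.$$

**Proof** Put $\varphi(t)=\psi(t/(1+t))$ and $\beta=3/(4k^2)$. For $t=\tan^2\vartheta$ with $0<\vartheta<\pi/2$, and $x=2k\vartheta$, we have $\varphi(t)=\sin x/(2k\tan\vartheta)$. Hence

$$\varphi(t)^2(1+t/\beta)\le\sin^2x\,\Big(\frac1{x^2}+\frac13\Big)\le1.\tag{6}$$

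The last inequality is clear for $x\ge\pi$. For $x<\pi$ it follows from the expansion $\sin^{-2}x=x^{-2}+\frac13+\frac{x^2}{15}+\cdots$, whose coefficients are positive.

Let $M=\mathscr P_\nu^{1/2}|_{\mathbf Z}$, so that $B=M^*M$. Let $g(t)=\chi(t/(1+t))/(1+t)$, so that $tg(t)=1-\varphi(t)$. Then $F[\nu]\xi_0=-g(M^*M)M^*\mathscr P_\nu^{1/2}\xi_0$, and therefore

$$\mathscr P_\nu^{1/2}(\xi_0+F[\nu]\xi_0)=\varphi(MM^*)\mathscr P_\nu^{1/2}\xi_0=\varphi(MM^*)\big(\mathscr P_\nu^{1/2}\xi-M\Pi\xi\big).$$

Consider the operator $\Phi(v,\zeta)=\varphi(MM^*)(v-\beta^{-1/2}M\zeta)$ on $\mathbf G\times\mathbf Z$. By (6),

$$\Phi\Phi^*=\varphi(MM^*)^2(I+MM^*/\beta)\preceq I.$$

Applying $\Phi$ to $(\mathscr P_\nu^{1/2}\xi,\ \beta^{1/2}\Pi\xi)$ gives the claim. □

We now make the multipliers complex. Put $\kappa\triangleq1+1/(2k)$ and

$$\nu_j(z)\triangleq\frac{z_j}{\kappa-z_j},\qquad F(z)\triangleq F[\nu(z)].\tag{7}$$

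**Lemma 3.** *The map $F$ is holomorphic for $\max_j|z_j|<\kappa$, and its Taylor coefficients $F_\alpha$ at zero are real operators. Moreover:*

*(i) $\|F(z)\|\le2\cdot6^k$ whenever $\max_j|z_j|\le1$.*

*(ii) The operator $\Sigma\triangleq\sum_\alpha F_\alpha F_\alpha^*$ is the mean of $F(z)F(z)^*$ over the torus $|z_1|=\dots=|z_m|=1$, and $\operatorname{tr}\Sigma\le4r\cdot36^k$.*

*(iii) For each $\lambda\in\Lambda$ there is $z\in[0,1)^m$ with $\nu(z)=k\lambda$ and $\sum_\alpha z^\alpha\le2e^k$.*

**Proof** If $|z_j|<\kappa$, then $\operatorname{Re}\nu_j>-1/2$. So $\operatorname{Re}\langle B\zeta,\zeta\rangle\ge-\|\zeta\|^2/2$, and the Lax–Milgram lemma shows that $R$ exists with $\|R\|\le2$. Thus $F$ is holomorphic, and it is real for real $z$. The same inequality gives $\|B\zeta\|\le\|(I+B)\zeta\|$, that is, $\|BR\|\le1$.

All roots of $\psi$ are positive, so its coefficients alternate in sign. Therefore

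$$\|\chi(BR)\|\le\psi(-1)=2\,\mathsf U_{k-1}(3)/k\le2\cdot6^{k-1}/k.$$

On the closed unit polydisc $|\nu_j|\le2k$, and the Cauchy–Schwarz inequality gives

$$|\langle\mathscr P_\nu\xi,\zeta\rangle|\le2k\sum_j\|\mathscr P_j^{1/2}\xi\|\,\|\mathscr P_j^{1/2}\zeta\|\le2k\|\xi\|\|\zeta\|.$$

Multiplying the bounds on $\chi(BR)$, $R$ and $\mathscr P_\nu$ proves (i).

The Taylor series converges absolutely on the torus, where the monomials are orthonormal. Since $F(z)$ has rank at most $r$, (ii) follows from (i).

For (iii), take $z_j=\kappa k\lambda_j/(1+k\lambda_j)$. Then $1-z_j=(1-\lambda_j/2)/(1+k\lambda_j)>0$, and

$$\sum_\alpha z^\alpha=\prod_j\frac{1+k\lambda_j}{1-\lambda_j/2}\le2e^k.\qquad\square$$

## 5. Dimension analysis

We first reduce a family of quadratic forms, and then apply the result to shadows and to the recourse function.

### 5.1. Reduction of quadratic forms

**Definition 3.** A subspace $\mathbf V$ is *$\eta$-reducing* if for every $\xi$ there is $\tilde\xi\in\mathbf V$ with

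$$\tilde\xi-\xi\in\mathbf Z\quad\text{and}\quad p_j(\tilde\xi)\le p_j(\xi)+\eta\|\xi\|^2,\quad j\in[m].$$

**Lemma 4.** *Let $\mathbf V_0\subseteq\mathbf Z$ be finite-dimensional. Suppose that for every unit vector $\xi$ and every $\lambda\in\Lambda$, some $\zeta\in\mathbf V_0$ satisfies $p_\lambda(\xi_0+\zeta)<p_\lambda(\xi)+\eta$. Then $\mathbf E\oplus\mathbf V_0$ is $\eta$-reducing.*

**Proof** Fix a unit vector $\xi$, and consider the convex functions $\zeta\mapsto p_j(\xi_0+\zeta)-p_j(\xi)-\eta$ on $\mathbf V_0$. By [17, Theorem 21.1], either they are all negative at one point, or some convex combination of them is nonnegative everywhere. The hypothesis excludes the second case. General $\xi$ follows by scaling. □

**Lemma 5.** *Put $\delta\triangleq1/(24k^3e^k)$. Let $\mathbf V_0\subseteq\mathbf Z$ be finite-dimensional, and let $\Pi'$ be the orthogonal projection onto $\mathbf V_0^\perp$. If $\|\Pi'\Sigma\Pi'\|\le\delta^2$, then $\mathbf E\oplus\mathbf V_0$ is $k^{-3}$-reducing.*

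**Proof** Since $F_\alpha F_\alpha^*\preceq\Sigma$, we have $\|\Pi'F_\alpha\|\le\delta$ for every $\alpha$. By Lemma 3(iii), every $\lambda\in\Lambda$ satisfies

$$\|\Pi'F[k\lambda]\|\le2e^k\delta=\gamma,\qquad\gamma\triangleq\frac1{12k^3}.$$

For a unit vector $\xi$, Lemma 2 with $\nu=k\lambda$ gives

$$p_\lambda(\xi_0+F[k\lambda]\xi_0)\le p_\lambda(\xi)+\frac3{4k^3}\le\frac74.$$

Replace $F[k\lambda]\xi_0$ by its projection onto $\mathbf V_0$. The argument of $p_\lambda$ moves by at most $\gamma$. Since $\mathscr P_\lambda\preceq I$, the value increases by at most $\sqrt7\gamma+\gamma^2<1/(4k^3)$. Now apply Lemma 4. □

The next theorem is the source of all our upper bounds. Its first part does not involve $m$.

**Theorem 1.** *(i) For every integer $k\ge1$ there is a $k^{-3}$-reducing subspace of dimension at most $re^{8(k+1)}$.*

*(ii) If $m\ge4$ and $0<\eta\le1$, there is an $\eta$-reducing subspace of dimension at most $r(3Y+6)^{2m}$, where $Y\triangleq\ln(4/\eta)/\ln m$.*

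**Proof** (i) Let $\mathbf V_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $\delta^2$. Lemma 5 applies. By Lemma 3(ii) and $k^6\le9^k$,

$$r+\dim\mathbf V_0\le r+\frac{\operatorname{tr}\Sigma}{\delta^2}\le r+2304\,r\,(324e^2)^k\le re^{8(k+1)}.$$

(ii) Given $\lambda\in\Lambda$, set $\bar\lambda_j=0$ if $\lambda_j\le\eta/2$. Otherwise round $\lambda_j$ down to an integer power of $m^{-1/2}$. At most $(2Y+3)^m$ vectors $\bar\lambda$ arise. The operators $A=\mathscr P_\lambda+\eta I/2$ and $\bar A=\mathscr P_{\bar\lambda}+\eta I/2$ satisfy

$$\bar A\preceq A\preceq\sqrt m\,\mathscr P_{\bar\lambda}+\eta I\preceq\sqrt m\,\bar A.$$

For a unit vector $\xi$, start from $\xi_0$ and iterate

$$\xi_{i+1}=\xi_i-m^{-1/2}(\Pi\bar A|_{\mathbf Z})^{-1}\Pi A\xi_i.$$

This is a preconditioned gradient method for minimizing $\langle A\cdot,\cdot\rangle$ on $\xi_0+\mathbf Z$. Its error operator is self-adjoint in the $A$-inner product, with spectrum in $[0,1-m^{-1/2}]$. Take $t=\lceil mY\rceil\ge\sqrt m\ln(4/\eta)$. Then

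$$p_\lambda(\xi_t)\le\langle A\xi_t,\xi_t\rangle\le\langle A\xi,\xi\rangle+e^{-2t/\sqrt m}\langle A\xi_0,\xi_0\rangle<p_\lambda(\xi)+\eta.$$

For fixed $\bar\lambda$, the linear map $\xi_0\mapsto\xi_t-\xi_0$ is a polynomial in $\lambda$ of degree at most $t$. It has at most $\binom{m+t}m\le(e(Y+2))^m$ coefficients, each of rank at most $r$. Let $\mathbf V_0$ be spanned by their ranges over all $\bar\lambda$, and apply Lemma 4. □

### 5.2. Reduction of the second stage

From now on, $\theta\triangleq\epsilon(1+\epsilon)$ and $X\triangleq\ln(1/\epsilon)/\ln m$.

**Theorem 2.** *Under Assumption 1, for every $\epsilon>0$ there is a subspace $\mathbf V$ such that $\mathcal C_{\mathbf V}$ is an $\epsilon$-approximation of $\mathcal C$ and*

$$\dim\mathbf V\le1+(m+n)\exp\big(16+16(m/\theta)^{1/3}\big).$$

*If $m\ge16$ and $\epsilon<m^{-2}$, one can instead have $\dim\mathbf V\le1+(m+n)(3X+15)^{2m}$.*

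**Proof** Let $\varrho>0$ bound the diameter of $\mathcal Y$, and take the forms $p_j$ of Section 3. Give $\mathbf G$ the equivalent Hilbert norm

$$\|\xi\|_c^2\triangleq\|\xi\|^2/\varrho^2+\sum_jp_j(\xi).\tag{8}$$

In this inner product the operators representing the $p_j$ satisfy $\sum_j\mathscr P_j\preceq I$. Put

$$\mathbf Z\triangleq\{\xi:\ \mathcal T\xi=0,\ \langle\nabla q_j(y^c),\xi\rangle=0,\ j\in[m]\}.\tag{9}$$

Let $\mathbf E$ be its orthogonal complement for (8), so that $r\le m+n$. Let $\mathbf V$ be spanned by $y^c$ and an $\eta$-reducing subspace, where $\eta=\theta/(7m)$. Theorem 1(i) with $k=\lceil\eta^{-1/3}\rceil$ gives the first dimension bound. Theorem 1(ii) gives the second, because then $Y\le X+3$.

Let $y=y^c+\xi\in\mathcal Y$. By Lemma 1, $\|\xi\|_c^2\le7m$. So some $\tilde\xi\in\mathbf V$ has $\tilde\xi-\xi\in\mathbf Z$ and $p_j(\tilde\xi)\le p_j(\xi)+\theta$ for all $j$.

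Put $l_j=\langle\nabla q_j(y^c),\xi\rangle/s_j(y^c)$. Feasibility of $y$ means that $l_j+p_j(\xi)\le1$. Hence $\tilde y=y^c+\tilde\xi/(1+\epsilon)$ satisfies

$$\frac{q_j(\tilde y)}{s_j(y^c)}=-1+\frac{l_j}{1+\epsilon}+\frac{p_j(\tilde\xi)}{(1+\epsilon)^2}\le-1+\frac{l_j+p_j(\xi)+\epsilon}{1+\epsilon}\le0.$$

Thus $\tilde y\in\mathcal Y\cap\mathbf V$, and $\mathcal T\tilde y=(\mathcal Ty+\epsilon\mathcal Ty^c)/(1+\epsilon)$. □

**Theorem 3.** *Under Assumption 2, for every $\epsilon\in(0,1]$ there is a subspace $\mathbf V$ of dimension at most $\exp(C(m/\epsilon)^{1/3})$ such that*

$$\rho(b)\le\rho_{\mathbf V}(b)\le\rho(b)+\epsilon\Omega\qquad\text{for all }b\in\mathcal B_1.$$

**Proof** Put $\epsilon'=\epsilon/10$, $b^-=\bar b-2\sigma$ and $\bar\tau=\rho(b^-)+\Omega$. Choose $y^0$ feasible for $b^-$ with $q_0(y^0)<\bar\tau$. For $\varrho>\|y^0\|$, let $\hat\rho$ be the value of (3) with the extra constraint $\|y\|\le\varrho$.

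On $\mathcal B_2$ the function $\hat\rho$ is convex, with values in $[\bar\tau-2\Omega,\bar\tau]$, and the infimum defining it is attained by weak compactness. As $\varrho\to\infty$ it converges pointwise to $\rho$. Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets [17, Theorem 10.8]. So we can fix $\varrho$ with $\hat\rho\le\rho+\epsilon'\Omega$ on $\mathcal B_1$.

Consider the triples $(y,b,\tau)$ with

$$q_j(y)\le b_j,\quad(b_j-\bar b_j)^2\le4\sigma_j^2\quad(j\in[m]),\qquad q_0(y)\le\tau\le\bar\tau,\qquad\|y\|^2\le\varrho^2.$$

These $2m+3$ constraints satisfy Assumption 1. Apply Theorem 2 with accuracy $\epsilon'$ to their shadow in $(b,\tau)$. Let $(b^c,\tau^c)$ be the centre, and let $\mathbf V$ be the projection of the resulting subspace onto $\mathbf G$. Its dimension is as claimed.

For $b\in\mathcal B_1$, the point $b''=b+(b-b^c)/3$ lies in $\mathcal B_2$. Put $b'=(1-3\epsilon')b+3\epsilon'b''$. Convexity gives $\hat\rho(b')\le\hat\rho(b)+6\epsilon'\Omega$. Since $b=(b'+\epsilon'b^c)/(1+\epsilon')$, we obtain

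$$\rho_{\mathbf V}(b)\le\frac{\hat\rho(b')+\epsilon'\tau^c}{1+\epsilon'}\le\hat\rho(b')+2\epsilon'\Omega\le\rho(b)+9\epsilon'\Omega.\qquad\square$$

**Remark 1.** Suppose that $b(x,\omega)\in\mathcal B_1$ almost surely for each $x\in\mathcal X$. Restricting the second stage to $\mathbf V$ then changes the objective of (2) by at most $\epsilon\Omega$ at every $x\in\mathcal X$. The subspace does not depend on the distribution, which may be continuous.

## 6. The proposed algorithm

By Lemma 3(ii), the operator $\Sigma$ is an expectation. A suitable subspace can therefore be built from random snapshots, as is common in model reduction, with the difference that our multipliers are complex. We assume exact Hilbert space operations.

**Algorithm 1: Reduction of a convex quadratic system by random snapshots**

> **input** $\epsilon>0$, a failure probability $p\in(0,1)$, a point $y^c$ satisfying (4), and a diameter bound $\varrho$
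>
> form the inner product (8), the space $\mathbf Z$ in (9), and a basis of $\mathbf E$
>
> set $k=\lceil(7m/\theta)^{1/3}\rceil$, $\delta=1/(24k^3e^k)$ and $J=\lceil16r\,6^{4k}/(p\delta^4)\rceil$
>
> **for** $i=1,\dots,J$ **do** draw $z^{(i)}$ uniformly from the torus and apply $F(z^{(i)})$ to the basis, using (5) and (7)
>
> **return** the span $\mathbf V$ of $y^c$, $\mathbf E$, and the real and imaginary parts of the computed vectors

Since $BR=I-R$, applying $F(z)$ to a vector takes $k$ applications of $R$. Each is a linear system on $\mathbf Z$ with the operator

$$\varrho^{-2}I+\sum_j\frac{1+\nu_j}{2s_j(y^c)}\,\mathscr Q_j.$$

As in the Newton systems of [11, 15], this is a weighted sum of the $\mathscr Q_j$.

**Proposition 1.** *Under Assumption 1, with probability at least $1-p$, Algorithm 1 returns a subspace for which $\mathcal C_{\mathbf V}$ is an $\epsilon$-approximation of $\mathcal C$. Its dimension and the number of linear systems solved are at most $p^{-1}(m+n)^2e^{Ck}$.*

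**Proof** Let $\hat\Sigma$ be the average of the operators $F(z^{(i)})F(z^{(i)})^*$. Independence and Lemma 3 give

$$\mathbb E\|\hat\Sigma-\Sigma\|_{HS}^2\le16r\,6^{4k}/J\le p\delta^4.$$

By Markov's inequality, $\|\hat\Sigma-\Sigma\|\le\delta^2$ with probability at least $1-p$. Let $\mathbf V_0$ be the span of the real and imaginary parts of the snapshots. Then $\Pi'\hat\Sigma=0$, so $\|\Pi'\Sigma\Pi'\|\le\delta^2$. Lemma 5 and the proof of Theorem 2 now give the approximation property. The dimension is at most $1+r+2rJ$. The snapshots need $krJ$ systems, and the basis of $\mathbf E$ needs at most $m+n$ more. □

## 7. Complexity analysis

We turn to lower bounds. Each construction provides $N$ test points and one instance for every subset $\mathcal F$ of them. Lemma 10 in Appendix A then shows that small formulations cannot serve all instances.

### 7.1. Complexity of shadows

The instances are resistor networks with coloured edges. For a potential $y$ on the vertices, the *energy* $E_j(y)$ is the sum, over the edges of colour $j$, of conductance times squared potential drop.

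**Lemma 6.** *Let $D\ge1$ and $g\ge\max\{2,8\theta D^2\}$ be integers with $(D+1)g+1\le m$. Then $S(m,\epsilon)\ge c\,2^{D/9}$.*

**Proof** Take $g$ complete binary trees of depth $D$ with unit conductances. Their vertices are the pairs $(a,w)$ with $a\in\mathbb Z_g$, $w\in\{0,1\}^t$ and $0\le t\le D$. The edge entering $(a,w)$ has colour

$$(t,\ a+w_1+\dots+w_t)\in[D]\times\mathbb Z_g.$$

There are $N=g2^D$ leaves. For a set $\mathcal F$ of leaves, fix the potential to zero at every leaf outside $\mathcal F$. Writing $y_a$ for the potential of root $a$, impose

$$E_j(y)\le z_j\ \text{ for every colour }j,\qquad\sum_jz_j\le D,\qquad y_a^2\le y_a\ \text{ for every }a.$$

Let $\mathcal C_{\mathcal F}$ be the shadow in the coordinates $((y_a)_a,z)$. The system is bounded. A strictly feasible point is given by small positive root potentials, zero potential elsewhere, and $z_j=1/(2g)$.

Let $T$ be a leaf of tree $a$, and let $J(T)$ be the set of colours on the path from the root to $T$. Define a test point $u^T$ as follows. Its root potentials are $1$ at $a$ and $0$ elsewhere. Its $z$-part is the indicator of the colours of the $D$ edges that branch off the path. Sibling edges have different colours, so the $z$-part vanishes on $J(T)$.

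If $T\in\mathcal F$, the potential that is $1$ on the path and $0$ elsewhere shows that $u^T\in\mathcal C_{\mathcal F}$. If $T\notin\mathcal F$, the potential falls from $y_a$ to $0$ along the path. By the Cauchy–Schwarz inequality, every point of $\mathcal C_{\mathcal F}$ then satisfies

$$y_a^2\le D\sum_{j\in J(T)}z_j.\tag{10}$$

Let $\mathcal C'$ be an $\epsilon$-approximation of $\mathcal C_{\mathcal F}$ of size $S(m,\epsilon)$. Let $u^c$ be its centre, with $z$-part $z^c$. The set

$$\mathcal C''\triangleq\{u:(u+\epsilon u^c)/(1+\epsilon)\in\mathcal C'\}\tag{11}$$

has the same size, and $\mathcal G\triangleq\{T:u^T\in\mathcal C''\}$ contains $\mathcal F$. For $T\in\mathcal G\setminus\mathcal F$, apply (10) to $(u^T+\epsilon u^c)/(1+\epsilon)$. This gives

$$\sum_{j\in J(T)}z_j^c\ge\frac1{D\theta}.$$

For a uniformly random leaf, the colour at each level is uniform on $\mathbb Z_g$. The left side therefore has mean at most $D/g$, and Markov's inequality gives $|\mathcal G\setminus\mathcal F|\le N/8$.

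Each $\mathcal G$ thus arises from at most $\sum_{i\le N/8}\binom Ni\le2^{2N/3}$ sets $\mathcal F$. At least $2^{N/3}$ different sets $\mathcal G$ occur, and Lemma 10 applies. □

**Lemma 7.** *Let $m\ge16$, $D=\lfloor m/4\rfloor$, and $\epsilon\le m^{-4L-2}$ for an integer $L\ge2$. Then $S(m,\epsilon)\ge c\,L^{D/9}$.*

**Proof** Put $H=m^2$, and take one $L$-ary tree of depth $D$ with root potential $1$. Replace the edge from a vertex of depth $t-1$ to its $i$th child by two edges in series. One has colour $(t,+)$ and conductance $H^i$. The other has colour $(t,-)$ and conductance $H^{-i}$.

Fix the potential to zero at the leaves outside $\mathcal F$, impose $E_j(y)\le z_j\le H^L$, and let $\mathcal C_{\mathcal F}$ be the shadow in $z$. There are $4D\le m$ constraints, and the system is bounded. It is strictly feasible: drop the whole potential across the edges of colour $(1,-)$, and take all $z_j=1$.

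For a leaf $T=(a_1,\dots,a_D)\in[L]^D$, put $u^T_{t,\pm}=2H^{\pm a_t-1}$. Suppose $T\in\mathcal F$, and keep potential $1$ along its path. Towards a sibling $i<a_t$, drop to zero across the edge of colour $(t,+)$. Towards a sibling $i>a_t$, drop to zero across the edge of colour $(t,-)$. Summing geometric series shows that $u^T\in\mathcal C_{\mathcal F}$.

If $T\notin\mathcal F$, adding the drops along its path shows that every $z\in\mathcal C_{\mathcal F}$ satisfies

$$1\le\sum_{t=1}^D\Big((z_{t,+}H^{-a_t})^{1/2}+(z_{t,-}H^{a_t})^{1/2}\Big).$$

At $z=(u^T+\epsilon u^c)/(1+\epsilon)$, with any $u^c\in\mathcal C_{\mathcal F}$, the right side is at most

$$2D\,(2/H+\epsilon H^{2L})^{1/2}\le\sqrt3/2<1.$$

So the set (11) contains $u^T$ exactly when $T\in\mathcal F$. Apply Lemma 10 with $N=L^D$. □

We can now prove the main result.

**Theorem 4.** *Relation (1) holds, with absolute constants, for all $m\ge16$ and $\epsilon>0$.*

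**Proof** The upper bounds follow from Theorem 2.

For the lower bounds, note that $S(m,\epsilon)\ge m$, because $n=m$ is allowed. Hence a bound $\ln S\ge c\Psi-C$ implies $\ln S\ge c'(\Psi+\ln m)$ for another absolute constant $c'>0$.

Let $\epsilon\ge m^{-2}$, so that $\Psi\triangleq(m/\theta)^{1/3}\le m$. If $\Psi<16$, there is nothing more to prove. Otherwise take $D=\lfloor\Psi/16\rfloor$ and $g=\lceil8\theta D^2\rceil+1$. Then

$$(D+1)g+1\le16\theta D^3+4D+1\le m,$$

and Lemma 6 gives $\ln S\ge c\Psi-C$.

Let $\epsilon<m^{-2}$, so that $X>2$. Since shadows are convex, $S(m,\epsilon)$ is nonincreasing in $\epsilon$. For $X<100$ the previous case gives $\ln S(m,\epsilon)\ge\ln S(m,m^{-2})\ge cm$, which suffices. For $X\ge100$, Lemma 7 with $L=\lfloor(X-2)/4\rfloor\ge\sqrt X$ gives $\ln S\ge cm\ln X-C$. □

### 7.2. Complexity of the recourse function

Lemma 6 uses coordinates that are much smaller at the centre than at the test points. One might therefore hope that an additive error on a box is cheap. We show that it is not. Consider recourse functions

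$$\rho(b)=\inf\{\tau:\ \hat q_j(y)-\tau\le b_j,\ j\in[m]\},\tag{12}$$

where the $\hat q_j$ are nonnegative convex quadratics. These have the form (3) and are finite everywhere. They are nonincreasing, and adding $t$ to every $b_j$ lowers the value by $t$. So their oscillation on $[0,1]^m$ is one, and a constant approximates them there with error $1/2$.

**Definition 4.** An *identification scheme* for a finite vector space $\mathbb X$ is a random sequence of linear maps $\phi_t:\mathbb X\to\mathbb A_t$, $t=1,\dots,L$. The length $L$ and the finite spaces $\mathbb A_t$ are fixed, and $\phi_t$ is determined by a random label $\ell_t$ with finite support $\mathcal L_t$. Put $\mathbb N_t\triangleq\bigcap_{i<t}\ker\phi_i$, with $\mathbb N_1=\mathbb X$. We require that always $\mathbb N_{L+1}=\{0\}$, and that for some numbers $\delta_t>0$,

$$\mathbb P\big(a\in\phi_t(\mathbb N_t)\mid\ell_t=\ell\big)\le\delta_t\quad\text{for all }\ell\in\mathcal L_t\text{ and }a\in\mathbb A_t\setminus\{0\}.\tag{13}$$

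The *size* of the scheme is $\sum_t|\mathcal L_t||\mathbb A_t|$, and its *cost* is $\sum_t\sqrt{\delta_t}$.

One may think of reading an unknown element of $\mathbb X$ one answer at a time. Condition (13) says that each particular wrong answer is rarely consistent with the earlier answers.

**Lemma 8.** *Given a scheme of size $m$ and cost $\Gamma$, there are points $b^T\in\{0,1\}^m$, $T\in\mathbb X$, with the following property. For every nonempty $\mathcal F\subseteq\mathbb X$, some function (12) satisfies $\rho(b^T)\le0$ for $T\in\mathcal F$ and $\rho(b^T)\ge\Gamma^{-2}$ for $T\notin\mathcal F$.*

**Proof** Let $y$ range over the signed measures of total mass one supported on $\mathcal F$. After a translation this is a Euclidean space. For $j=(t,\ell,a)$ with $\ell\in\mathcal L_t$ and $a\in\mathbb A_t$, define

$$\hat q_j(y)\triangleq\frac1{\delta_t}\,\mathbb E\Big[\sum_{K:\ a\in\phi_t(K)}y\big(\{x\in K:\phi_t(x)\ne a\}\big)^2\ \Big|\ \ell_t=\ell\Big],$$

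where $K$ runs over the cosets of $\mathbb N_t$. Put $b^T_j=0$ if the map with label $\ell$ sends $T$ to $a$, and $b^T_j=1$ otherwise.

Let $T\in\mathcal F$, and let $y$ be the unit mass at $T$. If $b^T_j=0$, then $\hat q_j(y)=0$. Otherwise, by (13),

$$\hat q_j(y)=\delta_t^{-1}\,\mathbb P\big(a-\phi_t(T)\in\phi_t(\mathbb N_t)\mid\ell_t=\ell\big)\le1.$$

Hence $\rho(b^T)\le0$.

Let $T\notin\mathcal F$, and let $(y,\tau)$ be feasible for $b^T$. The random variables

$$\Delta_t\triangleq y(T+\mathbb N_t)-y(T+\mathbb N_{t+1})$$

add up to $y(\mathbb X)-y(\{T\})=1$. Given $\ell_t=\ell$, the square $\Delta_t^2$ is the term $K=T+\mathbb N_t$ in the definition of $\hat q_j$, for $j=(t,\ell,\phi_t(T))$. For this index $b^T_j=0$, so $\hat q_j(y)\le\tau$. Therefore $\mathbb E\Delta_t^2\le\delta_t\tau$, and

$$1\le\sum_t\mathbb E|\Delta_t|\le\Gamma\sqrt\tau.\qquad\square$$

It remains to build small schemes of cost close to one. We do not optimize the constants. Put $g=2^{25}$, and let $\mathbb F$ be the field with $g^2$ elements. Let $\mathbb X_d$ be the space of alternating $d$-linear forms on $\mathbb F^{64d}$. Its dimension is $\binom{64d}d\ge64^d$.

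**Lemma 9.** *Fix an integer $d_0\ge8$. For $d=d_0,2d_0,4d_0,\dots$, the space $\mathbb X_d$ has an identification scheme of size at most $2^{3300d}|\mathbb X_{d_0}|$ and cost at most $1+2^{-d_0}$.*

**Proof** For $d=d_0$, use the identity map alone, with $\delta_1=1$. Now let $d\ge2d_0$, and suppose that a scheme for $\mathbb X_{d/2}$ has been built.

*Step 1: auxiliary vectors.* There are vectors $v_{i,h}\in\mathbb F^{64d}$, $i\in[2d]$, $h\in[g]$, such that every nonzero linear functional vanishes on fewer than $128d$ of them. Indeed, for independent uniform vectors, a fixed functional violates this with probability at most

$$\binom{2dg}{128d}g^{-256d}\le g^{-128d},$$

and there are fewer than $g^{128d}$ nonzero functionals.

Fix such vectors and draw $\beta\in[g]^{2d}$ uniformly. Put $v_i=v_{i,\beta_i}$ for $i\le2d$, and let $v_{2d+1},\dots,v_{66d}$ be the standard basis. For a nonzero functional $a$ and any $d$ indices in $[2d]$, the arithmetic–geometric mean inequality gives

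$$\mathbb P\big(a(v_i)=0\text{ for all these indices}\big)\le(128/g)^d=2^{-18d}.\tag{14}$$

*Step 2: the inherited maps.* For $I\subseteq[66d]$ with $|I|=d-1$, let $\phi_I(f)$ be the linear functional $f((v_i)_{i\in I},\,\cdot\,)$. The list of all $\phi_I(f)$ with $I\subseteq[2d]$ lies in a space of dimension at most

$$64d\cdot4^d\le8^d\le\dim\mathbb X_{d/2}.$$

Through a fixed linear injection, this list defines a map $H_\beta:\mathbb X_d\to\mathbb X_{d/2}$.

The new scheme starts with an independent copy of the scheme for $\mathbb X_{d/2}$, composed with $H_\beta$, with $\beta$ appended to every label. Since $H_\beta$ maps each new kernel into the corresponding old one, (13) holds with the old numbers $\delta_t$. After these steps the common kernel is $\ker H_\beta$.

*Step 3: the new maps.* Append the maps $\phi_I$ with $I\not\subseteq[2d]$, in a fixed order of nondecreasing $|I\setminus[2d]|$. The label of $\phi_I$ is $(\beta_i)_{i\in I\cap[2d]}$. All sets of $d-1$ standard basis vectors occur, so the final kernel is zero.

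Let $f$ lie in the common kernel of the maps preceding $\phi_I$, and pick $i'\in I\setminus[2d]$. For $i\in[2d]\setminus I$, put $I'=(I\setminus\{i'\})\cup\{i\}$. Either $I'\subseteq[2d]$ or $I'$ precedes $I$, and in both cases $\phi_{I'}(f)=0$. Since $f$ is alternating,

$$\phi_I(f)(v_i)=\pm\phi_{I'}(f)(v_{i'})=0.$$

There are at least $d$ such indices $i$, and their $\beta_i$ are independent of the label. By (14), condition (13) holds for $\phi_I$ with $\delta_t=2^{-18d}$.

*Step 4: cost and size.* There are at most $\binom{66d}d\le2^{8d}$ new maps, so the cost grows by at most $2^{8d}2^{-9d}=2^{-d}$. Over all stages the total cost is at most $1+2^{-d_0}$. The sizes $M_d$ satisfy

$$M_d\le g^{2d}M_{d/2}+2^{8d}g^dg^{128d}=2^{50d}M_{d/2}+2^{3233d},$$

and the stated bound follows by induction. □

**Theorem 5.** *For every $\epsilon\in(0,1/2)$ and all sufficiently large $m$, there is a recourse function (12) with the following property. If a set $\mathcal C'\subseteq\mathbb R^{m+1}$ has a formulation of size $s$ and*

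$$\big|\inf\{\tau:(b,\tau)\in\mathcal C'\}-\rho(b)\big|\le\epsilon\quad\text{for all }b\in[0,1]^m,$$

*then $s\ge\exp(m^{1/1200})$.*

**Proof** Choose $d_0\ge8$ with $\gamma\triangleq(1+2^{-d_0})^{-2}>2\epsilon$. Take the largest $d=2^id_0$ with $2^{3301d}\le m$. For large $m$ the scheme of Lemma 9 has size at most $m$, and we may repeat constraints to reach exactly $m$. By maximality of $d$, the number $N=|\mathbb X_d|$ satisfies $\log_2N\ge2^{6d}\ge m^{1/1101}$.

Suppose that each function from Lemma 8 has an approximation $\mathcal C'$ of size $s$ as in the statement. The set

$$\{b:(b,\tau)\in\mathcal C'\text{ for some }\tau\le\gamma/2\}$$

has size $s+1$. Since $\epsilon<\gamma/2<\gamma-\epsilon$, it contains $b^T$ exactly when $T\in\mathcal F$. All $2^N-1$ nonempty subsets occur, so Lemma 10 gives $s+1\ge cN^{1/9}$. For large $m$ this implies the claim. □

Table 1 collects the worst-case bounds.

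**Table 1. Size of a finite model for $m$ constraints in a Hilbert space.**

| Object and accuracy | Lower bound | Upper bound |
|---|---|---|
| Shadow, $m^{-2}\le\epsilon\le1$ | $\exp(c(m/\epsilon)^{1/3})$ | $\exp(C(m/\epsilon)^{1/3})$ |
| Shadow, $\epsilon<m^{-2}$ | $(\ln(1/\epsilon)/\ln m)^{cm}$ | $(\ln(1/\epsilon)/\ln m)^{Cm}$ |
| Function (12) on $[0,1]^m$, fixed $\epsilon<1/2$, large $m$ | $\exp(m^{1/1200})$ | $\exp(C(m/\epsilon)^{1/3})$ |

## 8. An illustrative example

In the control problem of [11, 15], $\mathbf G$ consists of the square-integrable pairs of state and control that obey linear dynamics, and the $q_j$ are integral quadratic criteria. Suppose that the dynamics and weights are deterministic, while the $m$ budgets depend on the outcome and on the first-stage decision. Under Assumption 2, Theorem 3 gives a fixed list of $\exp(O((m/\epsilon)^{1/3}))$ controls whose linear combinations achieve the optimal value within $\epsilon\Omega$ for every budget vector in $\mathcal B_1$. The length of the list does not depend on the horizon or on the number of states.

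The hard shadows of Lemma 6 also arise in control, if piecewise constant coefficients and semidefinite weights are allowed. Take states $x_0,\dots,x_D$, one scalar control $v$, and dynamics $\dot x=a(t)v$ with $x(0)=0$. List the vertices of the forest in depth-first preorder. To each vertex, of depth $i$ say, assign two consecutive unit time intervals.

- On the first interval, $a(t)$ is the unit vector of coordinate $i$. The controller can move $x_i$ to any value, which represents the potential of the vertex.
- On the second interval, $a(t)=0$. For a root, the integral of $x_0$ is recorded as its potential. For any other vertex, the integral of $(x_i-x_{i-1})^2$ is charged to the colour of the entering edge. For a leaf outside $\mathcal F$, the integrand is $x_{i-1}^2$ instead.

Because of the order, $x_{i-1}$ always holds the potential of the parent. The integral criteria therefore equal the energies $E_j$, and the shadow is exactly $\mathcal C_{\mathcal F}$. So the lower bound of Lemma 6 holds for systems with one input and at most $m$ states, whose coefficients switch exponentially often in $D$.

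## 9. Conclusion

We have determined, up to a constant factor in the exponent, the size of a finite model for the shadow of a bounded, strictly feasible system of $m$ convex quadratic constraints in a Hilbert space. At fixed accuracy it is $\exp(\Theta(m^{1/3}))$. This is much less than the exponential bound for arbitrary convex bodies, but it exceeds every polynomial. Thus, although the iteration bounds of [11, 15] do not depend on the space, the problems they solve cannot in general be replaced, uniformly in the right-hand side, by finite problems of polynomial size.

Two questions remain open. For additive approximation of the recourse function on a box, we have only shown that the power of $m$ in the exponent lies between $1/1200$ and $1/3$. It would also be useful to have explicit hard instances.

## Appendix A. A counting lemma for the complexity proofs

The following argument is that of Goldberg and Jerrum [12]. It rests on two published results.

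- **Quantifier elimination** [16]. Consider an existential formula with $\ell$ free variables, at most $s$ quantified variables, and $s$ polynomials of degree at most three. It is equivalent to a Boolean combination of sign conditions on $(3s)^{O(\ell s)}$ polynomials of degree $(3s)^{O(s)}$.
- **Sign patterns** [19, 12]. Any $M$ real polynomials of degree at most $\Delta\ge1$ in $\ell$ variables realize at most $(CM\Delta)^\ell$ sign patterns in $\{-,0,+\}^M$.

**Lemma 10.** *Fix $u^1,\dots,u^N\in\mathbb R^n$. Suppose that, as $\mathcal C'$ ranges over the sets with a formulation of size $s$, at least $2^{N/3}$ different subsets $\{i:u^i\in\mathcal C'\}$ occur. Then $s\ge cN^{1/9}$.*

**Proof** A formulation of size $s$ has $\ell\le s(s+1)^2$ coefficients. For each $i$, the statement $u^i\in\mathcal C'$ is an existential formula of the above kind, with these coefficients as its free variables. After eliminating the quantifiers in all $N$ statements, the subset is determined by the signs of $N(3s)^{O(\ell s)}$ polynomials of degree $(3s)^{O(s)}$. The number of subsets is therefore at most

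$$\big(N(3s)^{O(\ell s)}\big)^\ell\le(2N)^{Cs^8}.$$

Hence $s^8\ge cN/\ln(2N)$, which implies the claim. □
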